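# Placing Ordered Service Function Chains: A Ratio Independent of Path Length, Tight for Polylogarithmic Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SFC Placement Problem, each of $m$ flows follows a given simple path of at most $l$ nodes and must meet a chain of at most $s$ network functions in a prescribed order. The functions are to be installed at minimum cost. Tomassilli, Giroire, Huin and Pérennes obtained an approximation ratio of about $\ln m+(s-1)\ln l$. We give a deterministic algorithm with ratio $O(s+\log m)$, whatever the path lengths. When no chain repeats a function, the ratio is at most $\rho+2$, where $\rho\ge s$ solves $\rho-s-s\ln(\rho/s)=\ln m$. For chains of at most polylogarithmic length, with arbitrary digraphs and costs, this is optimal up to a factor $1+o(1)$: for every fixed $\varepsilon>0$, ratio $(1-\varepsilon)\rho$ is NP-hard to achieve. In particular, the problem with unrestricted chains has no polylogarithmic approximation unless P = NP.

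**Keywords:** network function virtualization, service function chains, LP rounding, hardness of approximation

## 1 Introduction

A virtualized network runs functions such as filtering and encryption as software on ordinary servers. A service is a list of such functions, and their order matters: traffic that has been encrypted can no longer be filtered. The operator must therefore decide both where to run each function and how to share it among flows that cross the network in different directions.

**The Problem.** We study the model of Tomassilli, Giroire, Huin and Pérennes [1, 2]. Routes are fixed, and installing a function on a node has a price. We look for the cheapest installation that serves every flow in the right order. Their algorithms have ratio about $\ln m+(s-1)\ln l$, while their lower bound, inherited from Set Cover, accounts only for the term $\ln m$. We ask how much of the second term is necessary.

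**Contributions.** The answer is expressed through the number $\rho(s,m)\ge s$ defined by
$$\rho-s-s\ln(\rho/s)=\ln m .$$
It lies between $s+\ln m$ and $s+\ln m+\sqrt{2s\ln m}$.

1. *Path length can be removed.* For simple paths, we give a deterministic algorithm with ratio $\rho(s,\Delta)+2$ (Theorem 1). Here $\Delta$ is the largest number of requests for one function that pass through one node. We have $\Delta\le m$ if no chain repeats a function, and $\Delta\le sm$ always. For fixed $s$, the ratio can be made $\ln\Delta+(s-1)\ln\ln\Delta+O(1)$.
2. *The new ratio is tight, including its leading constant.* For every efficiently computable, at most polylogarithmic bound $s=s(m)$ on the chain length, ratio $(1-\varepsilon)\rho(s,m)$ is NP-hard (Theorem 2). For chains without repetition, the threshold is thus asymptotic to $\ln m$ if $s=o(\ln m)$, to $3.146\ldots\ln m$ if $s\sim\ln m$, and to $s$ if $s$ is polylogarithmic and $s/\ln m\to\infty$.
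3. *Long chains make the problem harder than Set Cover.* With unrestricted chains and input size $N$, no polylogarithmic ratio is possible unless P = NP. No ratio $2^{(\log N)^{1-\varepsilon}}$ is possible unless NP has quasi-polynomial algorithms (Theorem 3).

The lower bounds use general digraphs and non-uniform costs.

**State of the art.** The closest work is [1, 2]. It reduces the problem to hitting the *proper cuts* of a layered network, and pays the logarithm of the number of these cuts. The long version [2] also treats tree topologies. We know of no later improvement of the general ratio. Other provable placement algorithms ignore the order of the functions [3] or deal with a single function [4].

We keep the layered relaxation of [1, 2], and round it by the standard method of randomized rounding with alteration [5, 6]. The new ingredient is an analysis that compares the progress of a flow with a Poisson process, without enumerating cuts.

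Our reduction follows the plan of the Set Cover reductions of Lund and Yannakakis [7], Feige [8], Moshkovitz [9], and Dinur and Steurer [10]. We replace their partition systems by a new gadget that exploits order. Its deterministic construction uses hashing and splitting in the spirit of Naor, Schulman and Srinivasan [11].

**Content.** Section 2 fixes the notation. Section 3 presents the algorithm, and Section 4 proves the lower bounds.

## 2 Problem Formulation

We write $[k]=\{1,\dots,k\}$. The problem SFC-PLACEMENT is the following.

**Input:** A digraph $G=(V,E)$, a set $\mathcal F$ of functions, rational costs $c(u,f)\ge0$ on the *locations* $(u,f)\in V\times\mathcal F$, and a collection $\mathcal D$ of $m$ demands. A demand $d$ consists of a simple path $u_1,\dots,u_{l(d)}$ and a chain $r_1,\dots,r_{s(d)}$ of functions.

**Output:** A placement $\Pi\subseteq V\times\mathcal F$ that satisfies each demand $d$. This means that there are indices $i_1\le\dots\le i_{s(d)}$ with $(u_{i_j},r_j)\in\Pi$ for all $j$.

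**Objective:** minimize $c(\Pi)=\sum_{(u,f)\in\Pi}c(u,f)$.

Let $s=\max_d s(d)$ and $l=\max_d l(d)$. Let $\Delta$ be the maximum, over locations $(u,f)$, of the number of pairs $(d,j)$ such that $u$ is on the path of $d$ and the $j$-th function of $d$ is $f$.

For $s>0$, put $\varphi(t,s)=t-s-s\ln(t/s)$ if $t\ge s$, and $\varphi(t,s)=0$ if $0\le t\le s$. This function is homogeneous of degree one, convex and nondecreasing in $t$, and nonincreasing in $s$. By definition, $\varphi(\rho(s,m),s)=\ln m$. The inequality $e^{z}\ge 1+z+z^2/2$ at $z=\sqrt{2\ln m/s}$ gives the upper bound in
$$s+\ln m\le\rho(s,m)\le s+\ln m+\sqrt{2s\ln m}, \tag{1}$$
and the lower bound is immediate.

Let $\mathrm{Po}(t)$ denote a Poisson variable of mean $t$. For an integer $b\ge1$, we use three estimates:
$$\Pr[\mathrm{Po}(t)<b]\le e^{-\varphi(t,b)}, \tag{2}$$
$$\Pr[\mathrm{Po}(t)<b]\ge 1-e^{-\varepsilon^2b/2}\quad\text{if } t\le(1-\varepsilon)b, \tag{3}$$
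$$\Pr[\mathrm{Po}(t)<b]\ge \frac{e^{-\varphi(t,b)}}{e\max\{t,b\}}. \tag{4}$$
The first two are Chernoff bounds. For (4), monotonicity lets us assume $t\ge b$. We then keep only the term $\Pr[\mathrm{Po}(t)=b-1]=(b/t)e^{-t}t^b/b!$ and use $b!\le e\sqrt b\,(b/e)^b$.

## 3 An Approximation Algorithm for SFC-PLACEMENT

### 3.1 The Relaxation

Each location has a variable $x(u,f)\ge0$. Each demand $d$ has variables $y_d(i,j)\ge0$, the fraction of $d$ that receives its $j$-th function at its $i$-th node. This is the flow through node $(u_i,j)$ of the associated network of [1]. With $Y_d(i,j)=\sum_{i'\le i}y_d(i',j)$, the constraints are
$$Y_d(l(d),j)=1,\qquad Y_d(i,j+1)\le Y_d(i,j),\qquad y_d(i,j)\le x(u_i,r_j).$$
We minimize $\sum c(u,f)x(u,f)$. Every feasible placement gives a solution, so the optimal value $\mathrm{LP}$ is at most the optimal cost $\mathrm{OPT}$. We fix an optimal solution and omit the index $d$ when it is clear.

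**Lemma 1.** *One can compute in polynomial time placements $\Pi_d$, for $d\in\mathcal D$, such that $\Pi_d$ satisfies $d$ and $\sum_d c(\Pi_d)\le\Delta\cdot\mathrm{LP}$.*

*Proof.* Choose $i_1\le\dots\le i_{s(d)}$ minimizing $\sum_jc(u_{i_j},r_j)$ by a shortest path computation, and let $\Pi_d$ consist of these locations.

To bound the minimum, draw $z$ uniformly in $[0,1)$ and take $i_j=\min\{i:Y(i,j)>z\}$. These indices are nondecreasing in $j$, and $\Pr[i_j=i]=y(i,j)$. Hence $c(\Pi_d)\le\sum_{i,j}c(u_i,r_j)x(u_i,r_j)$. In the sum over $d$, each location occurs at most $\Delta$ times. ∎

### 3.2 LP Rounding

Fix $t>0$. Install each location independently with probability $p(u,f)=\min\{1,t\,x(u,f)\}$.

**Lemma 2.** *A demand $d$ is left unsatisfied with probability at most $\Pr[\mathrm{Po}(t)<s(d)]$.*

*Proof.* Write $k=s(d)$. We scan the demand, starting in state $(1,1)$. From state $(i,j)$, the scan moves to $(i,j+1)$ if $(u_i,r_j)$ is installed, and to $(i+1,j)$ otherwise. It succeeds on reaching $j=k+1$ and fails on reaching $i=l(d)+1$. If it succeeds, then $d$ is satisfied.

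The path is simple, so a location found missing is never examined again. Therefore, given the past, the location examined in state $(i,j)$ is either known to be installed or is examined for the first time. In both cases it is installed with conditional probability at least
$$\theta=1-e^{-t\,y(i,j)}.$$

Let $g(z,a)=\Pr[\mathrm{Po}(t(1-z))<a]$, which is nondecreasing in $z\in[0,1]$ and in $a$. Define
$$\Psi(i,j)=g\big(Y(i-1,j),\,k-j+1\big)\quad(j\le k),\qquad \Psi(i,k+1)=0 .$$
Consider a nonterminal state $(i,j)$, and put $z=Y(i-1,j)$, $z'=Y(i,j)$ and $a=k-j+1$.

Take a Poisson process of rate $t$ on $[z,1)$. With probability $1-\theta$ it has no point in $[z,z')$. Otherwise its first point is at some $z''\in[z,z')$, and it has fewer than $a-1$ further points with probability $g(z'',a-1)\ge g(z,a-1)$. Thus
$$g(z,a)\ge(1-\theta)\,g(z',a)+\theta\, g(z,a-1).$$
The order constraints of the relaxation give
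$$\Psi(i,j+1)\le g(z,a-1)\le g(z',a)=\Psi(i+1,j).$$
It follows that $\Psi(i,j)\ge(1-\theta')\Psi(i+1,j)+\theta'\Psi(i,j+1)$ for every $\theta'\in[\theta,1]$. So $\Psi$ is a supermartingale along the scan. It starts at $\Pr[\mathrm{Po}(t)<k]$, and ends at $0$ on success and at $1$ on failure. ∎

**Theorem 1.** *Given an instance with simple paths and a rational $t>0$, a deterministic polynomial-time algorithm finds a feasible placement of cost at most*
$$\big(t+\Delta\Pr[\mathrm{Po}(t)<s]\big)\cdot\mathrm{LP}.$$
*In particular, SFC-PLACEMENT can be approximated within*
$$\rho(s,\Delta)+2\le s+\ln\Delta+\sqrt{2s\ln\Delta}+2 .$$

*Proof.* After the random installation, add $\Pi_d$ for each unsatisfied demand $d$. The result is feasible, and its expected cost is at most
$$\Phi(p)=\sum_{(u,f)}c(u,f)\,p(u,f)+\sum_d c(\Pi_d)\Pr\nolimits_p[d\text{ is unsatisfied}].$$
By Lemmas 1 and 2, $\Phi(p)$ is at most the stated bound.

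The function $\Phi$ is multilinear, and it can be evaluated exactly in polynomial time. Indeed, the number of functions of $d$ served by the scan on the first $i$ nodes is a Markov chain in $i$. It moves from $j$ to $j'$ when $r_{j+1},\dots,r_{j'}$ are installed at the next node and $r_{j'+1}$, if it exists, is not. The probability of this event is zero or a product of factors $p(u,f)$ and $1-p(u,f)$. Since the scan uses each function as early as possible, it succeeds exactly when $d$ is satisfied.

We can therefore fix the coordinates of $p$ to $0$ or $1$, one at a time, without increasing $\Phi$. At the final point, $\Phi$ bounds the cost of the repaired placement.

For the last claim, take a rational $t\in[\rho(s,\Delta),\rho(s,\Delta)+1]$ and apply (2) and (1). ∎

**Comparison with [1].** We have $\Pr[\mathrm{Po}(t)<s]\le e^{-t}(1+t)^{s-1}$. For fixed $s$, taking $t$ close to $\ln\Delta+(s-1)\ln(2+\ln\Delta)$ therefore gives ratio $\ln\Delta+(s-1)\ln\ln\Delta+O(1)$ as $\Delta\to\infty$.

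For very short paths, one can instead install the locations with $x\ge1/l$, at cost at most $l\cdot\mathrm{LP}$. This is feasible. A failing scan would leave the nodes in states $(i,j_i)$ with $j_1\le j_2\le\cdots$. Since $Y(i-1,j_i)\le Y(i-1,j_{i-1})$, telescoping gives $\sum_i y(i,j_i)\ge1$, so one of the missing locations would have $x\ge1/l$.

Let $T=\ln m+(s-1)\ln l$ be the bound of [1], and suppose that no chain repeats a function. The better of the two roundings then has ratio at most $T+2$. Indeed, either $l<T+1$, or $m\Pr[\mathrm{Po}(T)<s]\le1$ and we may take $t\in[T,T+1]$.

## 4 Hardness of Approximation

A *Label Cover* instance is a bipartite multigraph $(A,B,E_0)$ without isolated vertices, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(a,v)\in A\times B$. A labeling $\psi$ satisfies $e$ if $\pi_e(\psi(a))=\psi(v)$. The *value* is the largest fraction of edges satisfied by a labeling. For instances of size $n$, with $|E_0|,|\Sigma|\le n$, we use two known results.

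- **(LC1)** For every constant $\beta>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-\beta}$ [10, Corollary 1.4].
- **(LC2)** For every constant $\delta>0$, value $1$ cannot be distinguished from value at most $2^{-(\log n)^{1-\delta}}$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. This follows from the PCP theorem [12] and parallel repetition [13].

### 4.1 Ordering Systems

In our gadget, each function is offered by $q$ *teams*. Labels are placed on a line, and each position of the line is open to one team only.

**Definition 1.** Fix $\Sigma$ and positive integers $q$, $M$, $s'$ and $w_1,\dots,w_{s'}$. Let $w=\sum_j w_j$.

- An *arrangement* is a pair of maps $h:\Sigma\to[M]$ and $\iota:[M]\to[q]$.
- A *selection* is a family of sets $S_{ij}\subseteq\Sigma$, for $i\in[q]$ and $j\in[s']$. Its *weight* is $\frac1{qw}\sum_{i,j}w_j|S_{ij}|$.
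- The selection *passes* $(h,\iota)$ if there are labels $\tau_1,\dots,\tau_{s'}$ with $h(\tau_1)\le\dots\le h(\tau_{s'})$ and $\tau_j\in S_{\iota(h(\tau_j)),\,j}$ for all $j$. Otherwise it *fails* $(h,\iota)$.

A family $\mathcal A$ of arrangements is a *$t$-ordering system of length $s'$* if every selection of weight at most $t$ whose sets are pairwise disjoint fails some arrangement of $\mathcal A$.

A selection whose sets all equal $\{\tau\}$ has weight $1$ and passes every arrangement. An ordering system thus creates a gap of $t$ between agreement and complete disagreement.

**Proposition 1.** *Let $0<\varepsilon<1/2$ and $t\ge1$. Take a Label Cover instance of size $n\ge1/\varepsilon$ and a $t$-ordering system $\mathcal A$ on its alphabet, with $qw\le n$. In polynomial time one can build a number $C$ and an instance of SFC-PLACEMENT with at most $4n^5|\mathcal A|$ demands. All paths are simple, all demands have the same chain of $s'$ distinct functions, and:*

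*(a) if the value is $1$, then $\mathrm{OPT}\le C$;*

*(b) if $\mathrm{OPT}\le(1-2\varepsilon)tC$, then the value is at least $\varepsilon/(2q^4w^4t^2)$.*

*Proof.* **Queries.** Call the pairs $(i,j)\in[q]\times[s']$ *slots*. There are at most $qw\le n$ of them. Choose a prime $P\in[n^2,2n^2]$, and give the slots distinct identifiers $z_{ij}\in\mathbb Z_P$. Number the edges at each $v\in B$ from $0$ to $\deg v-1$.

A *query* is a triple $(v,\alpha,\alpha')\in B\times\mathbb Z_P^2$, so there are at most $4n^5$ queries. The query assigns to slot $(i,j)$ the edge $e_{ij}=(a_{ij},v)$ with number $((\alpha+\alpha'z_{ij})\bmod P)\bmod\deg v$.

For a random query, choose $v$ with probability $\deg v/|E_0|$, and choose $\alpha,\alpha'$ uniformly. Given $v$, the edges $e_{ij}$ are pairwise independent. Moreover, $e_{ij}$ equals any given edge of $E_0$ with probability at most $(1+\varepsilon)/|E_0|$.

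**The instance.** The digraph is complete. It has a node $(i,j,a,\sigma)$ for every slot $(i,j)$, every $a\in A$ and every $\sigma\in\Sigma$, and one extra node $o$. The chain is $f_1,\dots,f_{s'}$. Put $C=qw|E_0|$. Installing $f_j$ at $(i,j,a,\sigma)$ costs $w_j\deg a$. Every other location costs $\lceil t\rceil C$.

There is one demand for each query and each $(h,\iota)\in\mathcal A$. Its path starts at $o$, which makes the instance feasible. It then visits the nodes $(i,j,a_{ij},\sigma)$ for which $\tau=\pi_{e_{ij}}(\sigma)$ is defined and $\iota(h(\tau))=i$. These nodes are sorted by $h(\tau)$, then by $j$, then arbitrarily. The path is simple.

**Proof of (a).** Let $\psi$ satisfy all edges. Install $f_j$ at $(i,j,a,\psi(a))$ for all $i,j,a$, at total cost $C$. For a demand given by $v$ and $(h,\iota)$, let $i=\iota(h(\psi(v)))$. The nodes $(i,j,a_{ij},\psi(a_{ij}))$, for $j=1,\dots,s'$, lie on its path in this order. So the demand is satisfied.

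**Proof of (b).** Let $\Pi$ be feasible, with $c(\Pi)\le(1-2\varepsilon)tC$. It uses no location of cost $\lceil t\rceil C$. Let $X_{ij}(a)$ be the set of $\sigma$ such that $f_j$ is installed at $(i,j,a,\sigma)$.

Each query defines a selection $S_{ij}=\pi_{e_{ij}}(X_{ij}(a_{ij}))$. This selection passes every arrangement of $\mathcal A$, because $\Pi$ satisfies the corresponding demands. Its weight is at most
$$\bar X=\frac1{qw}\sum_{i,j}w_j|X_{ij}(a_{ij})|.$$
For a random query, $\mathbb E\bar X\le(1+\varepsilon)c(\Pi)/C\le(1-\varepsilon)t$. By Markov's inequality, $\bar X\le t$ with probability at least $\varepsilon$. When this happens, two of the sets $S_{ij}$ intersect, and every list $X_{ij}(a_{ij})$ has size at most $qwt$.

Hence there are two distinct slots $(i,j)$ and $(i',j')$ with the following property. With probability at least $\varepsilon/(qw)^2$, the sets $S_{ij}$ and $S_{i'j'}$ intersect and both underlying lists have size at most $qwt$.

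Now build a random labeling. Give each $a\in A$ a uniform element of $X_{ij}(a)$. For each $v\in B$, draw an edge $e'=(a',v)$ from the distribution of $e_{i'j'}$ given $v$, draw a uniform $\sigma'\in X_{i'j'}(a')$, and label $v$ by $\pi_{e'}(\sigma')$. Use an arbitrary label whenever these choices are undefined.

By pairwise independence, an independently drawn edge with the distribution of $e_{ij}$ is satisfied with probability at least $\varepsilon/((qw)^2(qwt)^2)$. This distribution is at most $1+\varepsilon\le 2$ times the uniform one, which proves (b). ∎

### 4.2 Random Arrangements

Let $I\subseteq[M]$ be an interval and $h:\Sigma\to[M]$ a map. We say that $I$ *blocks* sets $S_1,\dots,S_b$ if there are no labels $\tau_j\in S_j$ whose positions $h(\tau_1)\le\dots\le h(\tau_b)$ all lie in $I$. The next lemma is a counterpart of Lemma 2.

**Lemma 3.** *Let $S_1,\dots,S_b$ be disjoint sets of mean size $\bar n$, and let $|I|\le K<M$. If the values of $h$ are independent and uniform, then $I$ blocks these sets with probability at least*
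$$\Pr\Big[\mathrm{Po}\Big(\bar n\,\frac{K+b}{M-K}\Big)<b\Big].$$

*Proof.* We may assume that $I$ and all the $S_j$ are nonempty. Let $z_0=\min I$, and let $z_j$ be the first position of $I\cap h(S_j)$ at or after $z_{j-1}$. Put $G_j=z_j-z_{j-1}$. If some $z_j$ does not exist, put $G_j=G_{j+1}=\dots=\infty$.

For $0\le g\le K$, we have $1-g/M\ge e^{-g/(M-K)}$. The sets are disjoint and $|I|\le K$, so for every integer $g\ge0$,
$$\Pr[G_j\ge g\mid G_1,\dots,G_{j-1}]\ge e^{-g|S_j|/(M-K)} .$$
We can therefore couple the $G_j$ with independent exponential variables $\xi_j$ of rates $|S_j|/(M-K)$ so that $G_j\ge\lfloor\xi_j\rfloor$. If $I$ does not block the sets, then $\sum_jG_j<K$, and so $\sum_j\xi_j<K+b$.

It remains to show that $\Pr[\sum_j\xi_j\ge K+b]$ does not increase when all rates are replaced by their mean. This is a known inequality [14], and we include the short argument. The sum of two independent exponentials of rates $\theta\pm\delta$ exceeds $z$ with probability
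$$e^{-\theta z}\big(\cosh\delta z+\theta\,\delta^{-1}\sinh\delta z\big),$$
which is nondecreasing in $\delta$. So moving two rates towards each other, keeping their sum fixed, stochastically decreases the total. Finitely many such moves make all rates equal.

Finally, a sum of $b$ independent exponentials of rate $\theta$ exceeds $z$ with probability $\Pr[\mathrm{Po}(\theta z)<b]$. ∎

To derandomize, we use truncated inclusion–exclusion, as in [15].

**Lemma 4.** *Let the values $h(\tau)$, for $\tau\in S$, be uniform and $\kappa$-wise independent. Let $W=\{(\tau,h(\tau)):\tau\in S,\ h(\tau)\in I\}$ and $\mu=\mathbb E|W|$. For any function $F$ with $|F|\le1$, the expectation of $F(W)$ differs from its value under full independence by at most $2(3\mu)^\kappa/\kappa!$.*

*Proof.* By Möbius inversion, $F(W)=\sum_{W'\subseteq W}\hat F(W')$, with $|\hat F(W')|\le2^{|W'|}$. Let $F_\kappa(W)$ be the part of this sum with $|W'|<\kappa$. It has the same expectation in both models, and it equals $F(W)$ when $|W|<\kappa$.

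When $|W|\ge\kappa$, we have $\binom{|W|}{i}\le\binom{|W|}{\kappa}\binom{\kappa}{i}$ for $i\le\kappa$, and so
$$|F(W)-F_\kappa(W)|\le1+\sum_{i<\kappa}2^i\binom{|W|}{i}\le3^\kappa\binom{|W|}{\kappa}.$$
In both models, $\mathbb E\binom{|W|}{\kappa}\le\mu^\kappa/\kappa!$. ∎

We also use the standard $\kappa$-wise independent families of maps from a set of size $D$ to $[M]$, where $M$ is a power of two. They are obtained from polynomials of degree less than $\kappa$ over a binary field. They have at most $(2\max\{D,M\})^\kappa$ members and can be listed in time polynomial in this bound.

### 4.3 An Ordering System with the Right Size

**Proposition 2.** *Fix a rational $\varepsilon\in(0,1/10)$ and an integer $\gamma\ge1$. There is a constant $c_0$ such that the following holds for all large $m$. If $1\le s\le(\ln m)^\gamma$ and $|\Sigma|\le m^{\varepsilon/4}$, then a $(1-7\varepsilon)\rho(s,m)$-ordering system on $\Sigma$ can be built deterministically in time polynomial in $m$. It has length at most $s$, at most $m^{1-\varepsilon}$ arrangements, and $q,w\le(\ln m)^{c_0}$.*

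*Proof.* Write $L=\ln m$ and $\rho=\rho(s,m)$. Asymptotic notation refers to $m\to\infty$, with $\varepsilon$ and $\gamma$ fixed. The plan is to cut the chain into $R$ blocks and the line into $R$ intervals. In the $k$-th interval, we open a team that cannot complete the $k$-th block there.

**Parameters.** There are two cases.

- *Short chains, $s\le L/\varepsilon^2$.* Put $R=\lfloor\varepsilon L/(12\gamma\ln L)\rfloor$ and $q=\lceil m^{(1-2\varepsilon)/R}\rceil$.
- *Long chains, $s>L/\varepsilon^2$.* Put $R=\lceil s/\ln^2L\rceil$ and $q=1$.

The estimates below have enough slack that these real quantities need only be computed approximately. In both cases, put
$$b=\lceil s/R\rceil,\qquad \lambda=(1-3\varepsilon)\rho/R,\qquad\kappa=\lceil\ln^5L\rceil,$$
and let $M$ be a power of two in $[L^{3\gamma},2L^{3\gamma}]$. Then
$$R\to\infty,\qquad R\le L^\gamma,\qquad q\le L^{13\gamma/\varepsilon},\qquad b,\lambda=O(\ln^2L),\qquad M\ge(b+1)R^2/\varepsilon .$$

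The length is $s'=R(b-1)+1\le s$. For $k\in[R]$, the $k$-th *block* is
$$J_k=\{(k-1)(b-1)+1,\dots,k(b-1)+1\}.$$
It has $b$ elements, and its last element is the first element of $J_{k+1}$. If $b=1$, all blocks equal $\{1\}$. Let $w_j$ be the number of blocks that contain $j$. Then $w=Rb\le 2L^\gamma$.

**The family.** Choose a power of two $U=L^{O(1)}$ with $U\ge\max\{M,(qw\rho)^2\}$. The system consists of all pairs $(h_2\circ h_1,\iota)$, where:

- $h_1$ belongs to a pairwise independent family $\Sigma\to[U]$;
- $h_2$ belongs to a $\kappa$-wise independent family $[U]\to[M]$;
- $\iota:[M]\to[q]$ is constant on each part of some partition of $[M]$ into at most $R$ intervals.

There are at most $m^{\varepsilon/2+o(1)}$ choices of $(h_1,h_2)$. For long chains there is one map $\iota$. For short chains there are at most $(2Mq)^R\le m^{1-2\varepsilon+\varepsilon/4+o(1)}$. So there are at most $m^{1-\varepsilon}$ arrangements, and they can be listed in polynomial time.

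Now fix a selection with pairwise disjoint sets and weight at most $(1-7\varepsilon)\rho$. We must find an arrangement that it fails. The selection has at most $qw\rho$ labels. The expected number of collisions among them under $h_1$ is less than $1$, so we can fix an $h_1$ that is injective on them. Choose $h_2$ at random and let $h=h_2\circ h_1$. The positions of the selected labels are then uniform and $\kappa$-wise independent.

**The intervals.** Blocks with more labels receive shorter intervals. Put
$$\bar n_{ik}=\frac1b\sum_{j\in J_k}|S_{ij}|,\qquad \omega_k=\varepsilon\rho+\frac1q\sum_i\bar n_{ik},\qquad \omega=(1-6\varepsilon)\rho,\qquad K_k=\Big\lceil\frac{M\omega}{R\,\omega_k}\Big\rceil .$$
The bound on the weight gives $\sum_k\omega_k\le R\omega$. By the inequality between harmonic and arithmetic means, $\sum_kK_k\ge M$. We can thus partition $[M]$ into consecutive, possibly empty, intervals $I_1,\dots,I_R$ with $|I_k|\le K_k$.

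Since $\varepsilon\rho\le\omega_k\le R\omega$, we have
$$K_k\le \frac{M}{\varepsilon R}+1\le\varepsilon M,\qquad (K_k+b)\,\omega_k\le\frac{M\omega}R+(b+1)R\omega\le(1+\varepsilon)\frac{M\omega}R .$$
Call team $i$ *light* for $k$ if $\bar n_{ik}\le\omega_k/(1-\varepsilon)$. At least $\varepsilon q$ teams are light for $k$, by Markov's inequality. Each of them satisfies
$$\bar n_{ik}\frac{K_k+b}{M-K_k}\le\frac{(1+\varepsilon)(1-6\varepsilon)}{(1-\varepsilon)^2}\cdot\frac\rho R\le\lambda. \tag{5}$$

**Each interval blocks a team.** Fix $k$. For a light team $i$, let $Z_i$ be the indicator that $I_k$ blocks the sets $(S_{ij})_{j\in J_k}$, and let $Z=\sum_iZ_i$ be the sum over light teams. We claim that
$$\Pr[Z=0]<1/R. \tag{6}$$

If the positions were fully independent, the $Z_i$ would be independent, because the sets are disjoint. By Lemma 3 and (5), their means $p_i$ would be at least $p=\Pr[\mathrm{Po}(\lambda)<b]$.

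Also by (5), the sets of two light teams in block $k$ have in expectation at most $2b\lambda=O(\ln^4L)$ labels in $I_k$. So Lemma 4 applies to any function of $(Z_i,Z_{i'})$ bounded by $1$ in absolute value, with error at most $\eta=e^{-\kappa}$. This error is smaller than every fixed negative power of $L$.

*Long chains.* By (1), $\rho\le(1+2\varepsilon)s$, so $\lambda\le(1-\varepsilon)b$. Also $b\ge\frac12\ln^2L$. The only team is light, and (3) gives
$$\Pr[Z=0]\le e^{-\varepsilon^2b/2}+\eta<1/R .$$

*Short chains.* By the monotonicity, homogeneity and convexity of $\varphi$,
$$\varphi(\lambda,b)\le\varphi(\lambda,s/R)=\frac{\varphi((1-3\varepsilon)\rho,s)}{R}\le\frac{(1-3\varepsilon)L}R .$$
Let $\nu=\sum_ip_i$. By (4) and the choice of $q$ and $R$,
$$\nu\ge\varepsilon qp\ge\frac{\varepsilon\, e^{\varepsilon L/R}}{e\max\{\lambda,b\}}\ge\frac{\varepsilon L^{12\gamma}}{e\max\{\lambda,b\}}>2R .$$
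Apply Lemma 4 to each product $(Z_i-p_i)(Z_{i'}-p_{i'})$. This gives $\mathbb E(Z-\nu)^2\le\nu+q^2\eta\le2\nu$. Hence $\Pr[Z=0]\le2/\nu<1/R$, and (6) is proved.

**The failed arrangement.** By (6) and a union bound, there is an $h_2$ for which every $I_k$ blocks $(S_{i_kj})_{j\in J_k}$ for some team $i_k$. Let $\iota$ take the value $i_k$ on $I_k$.

Suppose that $\tau_1,\dots,\tau_{s'}$ witness that the selection passes $(h,\iota)$. We show by induction on $k$ that the label indexed by the last element of $J_k$ lies beyond $I_1\cup\dots\cup I_k$. The first label of the block lies beyond $I_1\cup\dots\cup I_{k-1}$, by the induction hypothesis. If the last one did not lie beyond $I_k$, then all labels of the block would lie in $I_k$, in order. They would belong to the sets of team $i_k$, contradicting the choice of $i_k$.

For $k=R$, this puts a label beyond $[M]$, which is impossible. So the selection fails $(h,\iota)$. ∎

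### 4.4 The Lower Bounds

**Theorem 2.** *Fix $\varepsilon_0>0$ and $\gamma\ge1$. Let $s(m)$ be an integer function, computable in time polynomial in $m$, with $1\le s(m)\le(\ln m)^\gamma$ for large $m$. It is NP-hard to approximate SFC-PLACEMENT within $(1-\varepsilon_0)\,\rho(s(m),m)$ on instances with $m$ demands and chains of length at most $s(m)$. This holds even when all paths are simple and all demands share one chain of distinct functions.*

*Proof.* We may assume that $\gamma$ is an integer. Choose a rational $\varepsilon<\min\{1/10,\varepsilon_0/9\}$. Given a Label Cover instance of large size $n$, put $m=n^{\lceil6/\varepsilon\rceil}$ and $t=(1-7\varepsilon)\rho(s(m),m)$.

Since $|\Sigma|\le m^{\varepsilon/4}$, Proposition 2 provides a $t$-ordering system. It has $qw\le(\ln m)^{2c_0}\le n$, so Proposition 1 applies. The resulting instance has at most $4n^5m^{1-\varepsilon}\le m$ demands. We repeat a demand until there are exactly $m$.

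The numbers $q$, $w$ and $t$ are bounded by powers of $\ln m=O(\log n)$, with exponents that depend only on $\varepsilon$ and $\gamma$. So there is a constant $\beta=\beta(\varepsilon,\gamma)$ with
$$\frac{\varepsilon}{2q^4w^4t^2}>(\log n)^{-\beta}$$
for all large $n$. Apply (LC1) with this $\beta$. Value $1$ gives $\mathrm{OPT}\le C$. Value at most $(\log n)^{-\beta}$ gives
$$\mathrm{OPT}>(1-2\varepsilon)tC\ge(1-\varepsilon_0)\,\rho(s(m),m)\,C .\qquad∎$$

When no chain repeats a function, $\Delta\le m$. Since $\rho$ is increasing in both arguments, Theorem 1 gives ratio $\rho(s(m),m)+2$ on these instances. The two theorems therefore match up to a factor $1+o(1)$.

**Theorem 3.** *Consider SFC-PLACEMENT with unrestricted chain length, and let $N$ be the input size.*

*(a) For every fixed $\gamma$, ratio $(\log N)^\gamma$ is NP-hard to achieve.*

*(b) For every fixed $\varepsilon>0$, no polynomial-time algorithm has ratio $2^{(\log N)^{1-\varepsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

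*Proof.* For (a), apply Theorem 2 with $s(m)=\lfloor(\ln m)^{\gamma+1}\rfloor$. We have $\rho\ge s$, and the instances have size polynomial in $m$.

For (b), a cruder ordering system suffices. Let $M\ge16$ be a power of two. Take $q=1$, $s'=4M$, all $w_j=1$, and $t=\sqrt M/4$. Let $h$ range over a pairwise independent family $\Sigma\to[M]$.

Consider a selection with disjoint sets and weight at most $t$. Among the $2M$ pairs $(S_{1,2j-1},S_{1,2j})$, at least $M$ have total size at most $4t=\sqrt M$. Keep $M$ such pairs, in their order. Both sets of the $k$-th kept pair have a label at position $k$ with probability at most $(M/4)/M^2$. So for some $h$, this happens for no $k\in[M]$. By induction on $k$, a passing sequence would have to place the second label of the $k$-th kept pair beyond position $k$. This is impossible for $k=M$. Thus we have a $t$-ordering system.

Use (LC2) with $\delta=\varepsilon/2$, and let $M$ be the largest power of two not exceeding $2^{(\log n)^{1-\delta}/6}$. The system has at most $4n^2$ arrangements. Apply Proposition 1 with its parameter equal to $1/4$. The bound in its part (b) is then $1/(128M^5)$, which exceeds $2^{-(\log n)^{1-\delta}}$ for large $n$. We obtain a gap of
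$$\sqrt M/8=2^{\Omega((\log n)^{1-\delta})}$$
on instances of size $N=n^{O(1)}$. For large $n$, this exceeds $2^{(\log N)^{1-\varepsilon}}$. ∎

## 5 Conclusion

On simple paths, ordered placement can be approximated within $O(s+\log m)$, with no dependence on path length. For chains of distinct functions and at most polylogarithmic length, the optimal ratio is $(1+o(1))\rho(s,m)$ unless P = NP. The dependence on chain length is therefore inherent in the problem. Our lower bounds do not cover unit costs or restricted topologies, and we do not determine the optimal ratio for chains of polynomial length.
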